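# Fritz John Conditions for Weak Quasi Efficiency of Multiobjective Fractional Problems via Unbounded Convexificators

Claude

*Autonomous unpublished manuscript*

A Fritz John condition, in the form of an inclusion in a weak\* closure, is proved for local weak quasi-efficient solutions of multiobjective fractional problems in Banach spaces. Objectives, inequality constraints and equality constraints may all be non-Lipschitz, with unbounded convexificators, and no qualification condition on singular subgradients is imposed. It is assumed that the equalities are regular in the sense of Ioffe, possibly with a nonlinear modulus, or that the constraint set is convex. It is also assumed that the semicontinuity defect of the convexificators and the tangency defect of the set are small relative to a composition of the moduli of continuity and regularity. For Hölder moduli the critical rate is given by the product of the exponents, and it is shown to be sharp.

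*Keywords:* Multiobjective fractional problem, weak quasi-efficient solution, unbounded convexificator, Fritz John and Kuhn-Tucker conditions.

*2020 Mathematics Subject Classification:* 90C46, 90C29, 90C32, 49J52.

## 1. Introduction

Multiplier rules for nonsmooth multiobjective fractional programs were obtained by Kuk et al. [13] with Clarke subdifferentials and by Gadhi [6] with the convexificators of Jeyakumar and Luc [11]. Luu and Linh [16, Theorem 3.1] proved a Fritz John rule for weak quasi-efficient solutions under equality, inequality and set constraints. They assume Ioffe regularity, Clarke regularity of the absolute values of the equality constraints, and convexificators that are bounded and upper semicontinuous at the solution. The last assumption forces the data to be locally Lipschitz (Remark 2.1). Ioffe's rule [10] with Michel-Penot subdifferentials also concerns Lipschitz data.

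Beyond that class, the known rules take a different form. In those of Mordukhovich [18] and Borwein et al. [1], a function with zero multiplier may still contribute a singular subgradient. Recession directions play the same part in the rule of Luc [15] for unbounded approximate Jacobians. Such conditions hold whenever singular terms cancel, whether or not the point is optimal. Guo and Ye [7] eliminated these terms for a non-Lipschitz objective and smooth constraints, using qualification conditions on the singular subdifferential. Kruger and Mehlitz [12] derived approximate conditions at nearby points and passed to the limit under a qualification condition.

Here we remove boundedness and Clarke regularity from the theorem of [16], and allow singular subgradients of the objectives and the constraints to cancel. We assume instead a quantitative form of upper semicontinuity and tangency, which is automatic in the setting of [16]. For Hölder data, let $\beta$ be the product of the exponents of the objectives (counted once), the active inequalities, the equalities (counted once) and the regularity estimate. It then suffices that the two defects defined in Section 2 satisfy
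$$\rho(\delta)=o(\delta^{1/\beta-1}),\qquad \Delta_S(\delta)=o(\delta^{1/\beta}).$$
When $\beta<1$, the result is false with $O$ in place of $o$. For a convex constraint set, regularity can be dropped, and each equality then contributes its own exponent. With unbounded convexificators the multipliers may vary under the closure, and this is unavoidable.

Several ideas come from earlier work. Yang and Meng [21] balanced the exponent of a non-Lipschitz penalty against Taylor remainders of smooth constraints. Our repeated separation resembles the facial reduction of Borwein and Wolkowicz [2], along which Sturm [20] and Lourenço [14] composed residual functions to obtain conic error bounds. Equalities are solved by a fixed point argument, as in Halkin [8], and Proposition 2.2 is a mean value inequality in the spirit of Clarke and Ledyaev [4]. To our knowledge, the multiplier rule governed by composed moduli and its sharpness are new.

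Section 2 contains the definitions and two auxiliary results. The Fritz John condition is proved in Section 3. Section 4 derives a Kuhn-Tucker condition under a Mangasarian-Fromovitz type qualification. Section 5 deals with sharpness.

## 2. Preliminaries

Let $X$ be a real Banach space and $\mathbb B$ the closed unit ball of $X^*$. We write cl for the weak\* closure and $d(\cdot,\cdot)$ for the distance from a point to a set. For nonempty $A\subset X^*$ put $\sigma(A;v):=\sup_{\xi\in A}\langle\xi,v\rangle$. Sums and multiples of sets are algebraic, so $0A=\{0\}$.

We study the problem
$$\text{(MFP)}\qquad\begin{cases}\min\ \phi(x):=\Big(\dfrac{f_1(x)}{g_1(x)},\dots,\dfrac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to}\\[2mm] h_j(x)\le0\ (j=1,\dots,m),\quad \ell_k(x)=0\ (k=1,\dots,r),\quad x\in D,\end{cases}$$
where $D\subset X$ is closed, all functions are continuous, and $g_i>0$. Fix a feasible point $\bar x$ and put
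$$I(\bar x):=\{j:h_j(\bar x)=0\},\qquad Q:=\{x\in D:\ell(x)=0\}.$$
The values of $\ell=(\ell_1,\dots,\ell_r)$ are measured in the maximum norm. The point $\bar x$ is a *local weak quasi-efficient solution with respect to* $\alpha\in\mathbb R^p_+$ if no feasible $x$ near $\bar x$ satisfies
$$\phi_i(x)<\phi_i(\bar x)-\alpha_i\|x-\bar x\|\qquad(i=1,\dots,p).$$

Let $\varphi^-(x;v)$ and $\varphi^+(x;v)$ be the lower and upper limits of $(\varphi(x+tv)-\varphi(x))/t$ as $t\downarrow0$. Following [11], a weak\* closed set $\partial^*\varphi(x)\subset X^*$ is a *convexificator* of $\varphi$ at $x$ if
$$\varphi^-(x;v)\le\sup_{\xi\in\partial^*\varphi(x)}\langle\xi,v\rangle,\qquad \varphi^+(x;v)\ge\inf_{\xi\in\partial^*\varphi(x)}\langle\xi,v\rangle\qquad(v\in X).$$
Such a set is nonempty, and its negative is a convexificator of $-\varphi$. Put $\overline\partial\varphi(x):=\operatorname{cl}\operatorname{conv}\partial^*\varphi(x)$. Given convexificators near $\bar x$, define the *semicontinuity defect*
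$$\rho_\varphi(\delta):=\sup\Big\{\frac{d(\xi,\overline\partial\varphi(\bar x))}{1+\|\xi\|}:\ \xi\in\overline\partial\varphi(x),\ \|x-\bar x\|\le\delta\Big\}.\tag{1}$$

**Remark 2.1.** (i) Upper semicontinuity at $\bar x$ means that, for every $\varepsilon>0$, $\partial^*\varphi(x)\subset\partial^*\varphi(\bar x)+\varepsilon\mathbb B$ for $x$ near $\bar x$. It implies $\rho_\varphi(\delta)\to0$, because $\overline\partial\varphi(\bar x)+\varepsilon\mathbb B$ is convex and weak\* closed. The converse fails. The lines $\mathbb R(-2x_1,1)$ are convexificators of $|x_2-x_1^2|^{2/3}$ with defect at most $2\delta$ at the origin, but they are not upper semicontinuous there.

(ii) Let $\varphi$ be continuous, $\overline\partial\varphi(\bar x)\subset b\mathbb B$ and $\rho_\varphi(\delta)\to0$. Once $\rho_\varphi(\delta)\le1/2$, every $\xi$ in (1) has norm at most $2b+1$. Hence, for $\|x-\bar x\|\le\delta$,
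$$\varphi^-(x;v)\le\sigma(\overline\partial\varphi(\bar x);v)+(2b+2)\rho_\varphi(\delta)\|v\|.$$
A continuous function of one variable with nonpositive lower right Dini derivative is nonincreasing. So the right side also bounds $\varphi(x+v)-\varphi(x)$ when both points lie in this ball. Thus $\varphi$ is Lipschitz near $\bar x$, and its Clarke subdifferential satisfies $\partial^C\varphi(\bar x)\subset\overline\partial\varphi(\bar x)$. □

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is subadditive, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. For a finite family of moduli, $[\omega_1,\dots,\omega_n]$ denotes the pointwise maximum of their compositions in all $n!$ orders. The empty bracket is the identity.

A function $\varphi$ *has modulus* $\omega$ if $|\varphi(x)-\varphi(x')|\le c\,\omega(\|x-x'\|)$ for some $c$ and all $x,x'$ near $\bar x$. Every function that is uniformly continuous near $\bar x$ has a modulus. The Hölder exponent $b\in(0,1]$ corresponds to $\omega(t)=t+t^b$.

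We call $\bar x$ *regular with modulus* $\kappa$ if, for some $c$,
$$d(x,Q)\le c\,\kappa(\|\ell(x)\|)\qquad\text{for all }x\in D\text{ near }\bar x.\tag{2}$$
For $\kappa(t)=t$ this is regularity in the sense of Ioffe [9].

Let $T(D;\bar x)$ be the Clarke tangent cone and $N(D;\bar x)$ its polar [3]. The cone $T(D;\bar x)$ is closed and convex, and its elements $v$ satisfy $d(\bar x+tv,D)=o(t)$. For a finite set $S\subset T(D;\bar x)$, generating the convex cone $\operatorname{cone}S$, define the *tangency defect*
$$\Delta_S(\delta):=\sup\{d(\bar x+w,D):\ w\in\operatorname{cone}S,\ \|w\|\le\delta\}.\tag{3}$$
We always have $\Delta_S(\delta)=o(\delta)$. Indeed, the $1$-Lipschitz functions $v\mapsto d(\bar x+\delta v,D)/\delta$ tend to zero pointwise, hence uniformly, on the compact set $\{v\in\operatorname{cone}S:\|v\|\le1\}$.

We shall use the Poincaré-Miranda theorem [17]: a continuous map $G:[-1,1]^r\to\mathbb R^r$ has a zero if $u_kG_k(u)\le0$ whenever $|u_k|=1$.

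The first proposition turns the defect (1) into an estimate of function values.

**Proposition 2.2.** *Let $U$ be the closed ball of radius $\delta$ around $\bar x$, and let $\omega$ be a modulus. Suppose that $|\varphi(x)-\varphi(x')|\le\omega(\|x-x'\|)$ on $U$, that $\varphi$ admits convexificators on $U$, and that $\rho_\varphi(\delta)<1/2$. Then, for $\|z\|,\|y\|\le\delta/2$,*
$$\varphi(\bar x+z+y)-\varphi(\bar x)\le\sigma(\overline\partial\varphi(\bar x);z)+7\,\omega\big(\|y\|+\delta\rho_\varphi(\delta)\big).\tag{4}$$

**Proof.** We may assume that $\bar x=0$ and that $\sigma_0:=\sigma(\overline\partial\varphi(0);z)$ is finite. Take $\theta$ with $\delta\rho_\varphi(\delta)<\theta<\delta/2$, and $\varepsilon\in(0,1)$ with $\varepsilon(1+\delta)<\theta$. Put
$$R:=\frac{\omega(\theta)}{\theta}+1,\qquad a:=\sigma_0+(R+3)\theta,\qquad \Phi(x,t):=\varphi(x)+R\|x-tz\|-at.$$
The function $\Phi$ is continuous and bounded below on $U\times[0,1]$. Ekeland's principle [5] gives a point $(x,t)$ with $\Phi(x,t)\le\Phi(0,0)=\varphi(0)$ and
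$$\Phi(x',t')+\varepsilon(\|x'-x\|+|t'-t|)\ge\Phi(x,t)\qquad\text{on }U\times[0,1].\tag{5}$$

Let $u:=\|x-tz\|$. Taking $(x',t')=(tz,t)$ gives $(R-\varepsilon)u\le\omega(u)$. If $u\ge\theta$, concavity gives $\omega(u)\le(R-1)u$, which is impossible. So $u<\theta$, and $x$ is an interior point of $U$.

Suppose $t<1$. Insert $(x+\lambda w,t+\lambda)$ in (5), divide by $\lambda$ and let $\lambda\downarrow0$. This yields
$$\sigma(\overline\partial\varphi(x);w)+(R+1)\|w-z\|\ge a-\varepsilon(1+\delta)\qquad(w\in X).$$
Since the norm is continuous, Fenchel's duality theorem [19] identifies the infimum of the left side with
$$\max\{\langle\xi,z\rangle:\ \xi\in\overline\partial\varphi(x),\ \|\xi\|\le R+1\}.$$
Some such $\xi$ therefore satisfies $\langle\xi,z\rangle>a-\theta=\sigma_0+(R+2)\theta$. But (1) gives
$$\langle\xi,z\rangle\le\sigma_0+(R+2)\rho_\varphi(\delta)\|z\|\le\sigma_0+(R+2)\theta,$$
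a contradiction.

Hence $t=1$, so $\varphi(x)\le\varphi(0)+a$ and $\|x-z\|<\theta$. It follows that
$$\varphi(z)-\varphi(0)\le a+\omega(\theta)=\sigma_0+2\omega(\theta)+4\theta\le\sigma_0+6\omega(\theta).$$
Let $\theta\downarrow\delta\rho_\varphi(\delta)$ and use $\varphi(z+y)\le\varphi(z)+\omega(\|y\|)$. □

The second proposition combines descent directions that may be infinitely bad for the preceding functions.

**Proposition 2.3.** *Let $G_1,\dots,G_n\subset X^*$ be nonempty, let $\chi_1,\dots,\chi_n$ be moduli, and let $c\ge1$. Suppose that $v_1,\dots,v_n\in X$ satisfy*
$$\sigma(G_q;v_q)<0\quad(1\le q\le n),\qquad \sigma(G_q;v_l)\le0\quad(1\le l<q\le n).\tag{6}$$
*Then there are $K\ge1$ and a continuous curve $w:\mathbb R_+\to\operatorname{cone}\{v_1,\dots,v_n\}$ with $w(0)=0$ such that, for every $q$ and $t\ge0$, one can write $w(t)=z+y$ with*
$$\|z\|+\|y\|\le K(\chi_1\circ\dots\circ\chi_n)(t),\qquad \sigma(G_q;z)+c\,\chi_q(\|y\|)\le-2c\,\chi_q(t).\tag{7}$$

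**Proof.** Rescale the vectors so that $\sigma(G_q;v_q)\le-1$. Put $V:=1+\sum_l\|v_l\|$ and $R:=c(V+2)$. Define
$$t_{n+1}:=t,\qquad t_l:=R\chi_l(t_{l+1})\quad(l=n,\dots,1),\qquad w(t):=\sum_{l=1}^nt_lv_l.$$
Then $t_1\ge\dots\ge t_{n+1}$ and $t_1\le R^n(\chi_1\circ\dots\circ\chi_n)(t)$. Take $z:=\sum_{l\le q}t_lv_l$ and $y:=\sum_{l>q}t_lv_l$. The first inequality in (7) holds with $K=VR^n$. Moreover,
$$\sigma(G_q;z)\le-t_q=-R\chi_q(t_{q+1}),\qquad \chi_q(\|y\|)\le V\chi_q(t_{q+1}).$$
Since $R-cV=2c$ and $t_{q+1}\ge t$, the second inequality follows. □

## 3. Fritz John necessary efficiency conditions

We work under three assumptions.

**(H1)** All $f_i,g_i$ have modulus $\omega_0$, each $h_j$ with $j\in I(\bar x)$ has modulus $\omega_j$, and each $\ell_k$ has modulus $\varpi_k$. These functions admit convexificators near $\bar x$. The maximum of their defects (1) is denoted by $\rho$.

**(H2)** One of the following cases holds.

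(a) The point $\bar x$ is regular with modulus $\kappa$. We then take a common modulus $\varpi_k=\varpi$ for the equalities and put
$$\Omega:=\omega_0\circ[\,\omega_j\ (j\in I(\bar x))\,]\circ\kappa\circ\varpi.$$

(b) The set $D$ is convex. We then put
$$\Omega:=\omega_0\circ[\,\omega_j\ (j\in I(\bar x)),\ \varpi_1,\dots,\varpi_r\,].$$

**(H3)** For every finite set $S\subset T(D;\bar x)$,
$$\liminf_{\delta\downarrow0}\ \frac{\Omega\big(\delta\rho(\delta)+\Delta_S(\delta)\big)}{\delta}=0.\tag{8}$$

Since $\Omega(t)\ge t$ and $\rho$ is nondecreasing, (H3) implies $\rho(\delta)\to0$.

Put
$$A_i:=\overline\partial f_i(\bar x)-\phi_i(\bar x)\overline\partial g_i(\bar x)+\alpha_ig_i(\bar x)\mathbb B,\qquad B_j:=\overline\partial h_j(\bar x),\qquad C_k:=\overline\partial\ell_k(\bar x).$$
For $(\tau,\mu,\nu)\in\mathbb R_+^p\times\mathbb R_+^{I(\bar x)}\times\mathbb R^r$ define
$$\mathcal L(\tau,\mu,\nu):=\sum_{i=1}^p\tau_iA_i+\sum_{j\in I(\bar x)}\mu_jB_j+\sum_{k=1}^r\nu_kC_k+N(D;\bar x).$$
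Let $\Lambda_1$ be the set of these triples with $\sum_i\tau_i=1$. Let $\Lambda_0$ be the set of those with $\tau=0$ such that

- in case (a), $\mu\ne0$ and every nonzero $\mu_j$ is at least $1$;
- in case (b), $(\mu,\nu)\ne0$ and every nonzero component of $(\mu,\nu)$ has absolute value at least $1$.

**Theorem 3.1.** *Let $\bar x$ be a local weak quasi-efficient solution of* (MFP) *with respect to $\alpha$, and let* (H1)–(H3) *hold. Then*
$$0\in\operatorname{cl}\bigcup_{(\tau,\mu,\nu)\in\Lambda_0\cup\Lambda_1}\mathcal L(\tau,\mu,\nu).\tag{9}$$
*If case* (a) *holds with $\kappa(t)=t$ and the convexificators at $\bar x$ are bounded, the closure in* (9) *can be omitted.*

**Proof.** Take $\bar x=0$, and write $T$ and $N$ for the two cones of $D$. In Steps 1–4 we assume that (9) fails. Put $\Sigma:=\{-1,1\}^r$. If $r=0$, both $\Sigma$ and $[-1,1]^r$ are singletons.

*Step 1: directions.* Every nonempty convex subset of the union in (9) has a negative support function at some $v\in X$, by separation. If the subset is a sum of nonempty sets, the support function of each summand is finite at $v$. For a cone it is then zero, and for $N$ this means $v\in T$.

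Fix $s\in\Sigma$ and put $P_s:=\sum_k\mathbb R_+s_kC_k$. First separate $0$ from
$$\operatorname{conv}\Big(\bigcup_iA_i\Big)+\sum_{j\in I(\bar x)}\mathbb R_+B_j+P_s+N.$$
We obtain $v^s\in T$ such that, for all $i$, all $j\in I(\bar x)$ and all $k$,
$$\sigma(A_i;v^s)<0,\qquad\sigma(B_j;v^s)\le0,\qquad\sigma(s_kC_k;v^s)\le0.$$
Choose $\varepsilon>0$ so that $B_0:=\bigcup_i(A_i+\varepsilon\mathbb B)$ satisfies $\sigma(B_0;v^s)<0$ for every $s\in\Sigma$.

Let $\mathcal G_s$ be the indexed family of the sets $B_j$ $(j\in I(\bar x))$, together with the sets $s_kC_k$ in case (b). For a nonempty subfamily $\mathcal J$, separate $0$ from
$$\sum_{G\in\mathcal J}[1,\infty)G+N,$$
with $P_s$ added in case (a). This convex set lies in the union over $\Lambda_0$. We obtain $v\in T$ with $\sigma(G;v)\le0$ for all $G\in\mathcal J$, and at least one of these inequalities is strict. In case (a) we also have $\sigma(s_kC_k;v)\le0$ for all $k$.

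Start with $\mathcal J=\mathcal G_s$, remove one member for which the inequality is strict, and repeat until none is left. List $B_0$ with $v^s$ first, and then the removed sets with their vectors. This list satisfies (6). Let $S\subset T$ be the finite set of all vectors obtained for all $s$.

*Step 2: estimates.* Define
$$h_0(x):=\max_i\big\{f_i(x)-\phi_i(0)g_i(x)+(\alpha_ig_i(0)+\varepsilon)\|x\|\big\},\qquad I_0:=\{0\}\cup I(\bar x).$$
Near $0$ we have $\alpha_ig_i(x)\le\alpha_ig_i(0)+\varepsilon$, and the inactive constraints hold. By weak quasi-efficiency,
$$\text{no }x\in Q\text{ near }0\text{ satisfies }h_j(x)<0\text{ for all }j\in I_0.\tag{10}$$

Apply Proposition 2.2 to $f_i,\pm g_i,h_j,\pm\ell_k$, and note that $\|z+y\|\le\sigma(\mathbb B;z)+\omega_0(\|y\|)$. We find $c\ge1$ such that, for all small $\delta$ and $\|z\|,\|y\|\le\delta/2$,
$$h_j(z+y)\le\sigma(B_j;z)+c\,\omega_j(\|y\|+\delta\rho(\delta))\qquad(j\in I_0),\tag{11}$$
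$$\pm\ell_k(z+y)\le\sigma(\pm C_k;z)+c\,\varpi_k(\|y\|+\delta\rho(\delta))\qquad(k=1,\dots,r).\tag{12}$$
In case (a), enlarge $c$ so that (2) holds and $\|\ell(x)-\ell(x')\|\le c\,\varpi(\|x-x'\|)$ near $0$.

*Step 3: a cube of points satisfying the inequalities.* Apply Proposition 2.3 to the list for $s$, attaching $\omega_j$ to $B_j$ and $\varpi_k$ to $s_kC_k$. Let $w_s$ and $K_s$ be the resulting curve and constant, and put $K:=\sum_sK_s$.

By (H3) and the continuity of $\Omega$, there are arbitrarily small $\delta>0$ for which we can choose $\theta$ with
$$\theta>\delta\rho(\delta)+\Delta_S(\delta),\qquad 16c^2K\,\Omega(\theta)\le\delta.$$
Fix such a $\delta$, small enough that Step 2 applies on the ball of radius $\delta$. Put $\eta:=4c^2\kappa(\varpi(\theta))$ in case (a) and $\eta:=4c^2\theta$ in case (b). In both cases $\eta\le\delta/4$, and each composition in (7) is at most $4c^2\Omega(\theta)$ for $t\le\eta$.

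For $u\in[-1,1]^r$ define
$$a_s(u):=\prod_{k=1}^r\frac{1+s_ku_k}{2},\qquad W(u):=\sum_{s\in\Sigma}w_s\big(a_s(u)\eta\big).$$
The weights $a_s(u)$ are nonnegative with sum $1$. If $|u_k|=1$, they vanish unless $s_k=u_k$. The map $W$ is continuous, its values lie in $\operatorname{cone}S$, and $\|W(u)\|\le\delta/4$. In particular, $d(W(u),D)<\theta$.

We claim that
$$\|x-W(u)\|\le\eta-\theta\quad\Longrightarrow\quad h_j(x)<0\quad(j\in I_0).\tag{13}$$
Fix $j$, and write $w_s(a_s(u)\eta)=z_s+y_s$ as in (7), for the position of $B_j$ in the list for $s$. Then $x=z+y$, where
$$z:=\sum_sz_s,\qquad y:=\sum_sy_s+x-W(u).$$
Both vectors have norm at most $\delta/2$, and $\|y\|+\delta\rho(\delta)\le\sum_s\|y_s\|+\eta$. By (11), (7) and subadditivity,
$$\begin{aligned}h_j(x)&\le\sum_s\big(\sigma(B_j;z_s)+c\,\omega_j(\|y_s\|)\big)+c\,\omega_j(\eta)\\&\le-2c\sum_s\omega_j(a_s(u)\eta)+c\,\omega_j(\eta)\le-c\,\omega_j(\eta)<0.\end{aligned}$$
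This proves (13).

In case (b), if $|u_k|=1$, every list with nonzero weight contains $u_kC_k$. The same computation with (12) gives
$$\|x-W(u)\|\le\eta-\theta,\quad|u_k|=1\quad\Longrightarrow\quad u_k\ell_k(x)<0.\tag{14}$$

*Step 4: the equalities.* Consider case (b). Finitely many open balls of radius $\theta$ centered in $D$ cover the compact range of $W$. Average their centers with a subordinate partition of unity. Since $D$ is convex, this gives a continuous map $u\mapsto x(u)\in D$ with
$$\|x(u)-W(u)\|<\theta\le\eta-\theta.$$
By (14) and the Poincaré-Miranda theorem, $\ell(x(u))=0$ for some $u$. Together with (13), this contradicts (10).

Consider case (a), and put $b:=c\,\varpi(\theta)$. If $|u_k|=1$, Step 1 gives $\sigma(u_kC_k;W(u))\le0$. Hence $u_k\ell_k(W(u))\le b$ by (12). The Poincaré-Miranda theorem, applied to $u\mapsto\ell(W(u))-bu$, provides $u$ with $\|\ell(W(u))\|\le b$.

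Choose $x'\in D$ with $\|x'-W(u)\|<\theta$. Then $\|\ell(x')\|\le2c\,\varpi(\theta)$, and (2) yields
$$d(W(u),Q)<\theta+2c^2\kappa(\varpi(\theta))\le\eta-\theta.$$
Again (13) contradicts (10). This proves (9).

*Step 5: bounded convexificators.* Under the additional assumptions, Remark 2.1(ii) shows that $\ell$ and
$$\Psi(x):=\max\big\{\phi_i(x)-\phi_i(0)+\alpha_i\|x\|\ \ (i=1,\dots,p),\ \ h_j(x)\ \ (j\in I(\bar x))\big\}$$
are Lipschitz near $0$. We have $\Psi\ge0=\Psi(0)$ on $Q$ near $0$. By (2), there is $c'>0$ such that $\Psi+c'\|\ell\|\ge0$ on $D$ near $0$. So $(0,0)$ is a local solution of
$$\min\ \Psi(x)+c'\|u\|\quad\text{subject to}\quad\ell(x)-u=0,\quad(x,u)\in D\times\mathbb R^r.$$
Clarke's Fritz John rule for Lipschitz programs [3, Theorem 6.1.1] and the sum rule give $(\lambda,\nu)\ne0$ with $\lambda\ge0$ and
$$0\in\lambda\partial^C\Psi(0)+\sum_k\nu_k\partial^C\ell_k(0)+N,\qquad\sum_k|\nu_k|\le\lambda c'.$$
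Thus $\lambda>0$. By Remark 2.1(ii) and the maximum, sum and quotient rules [3, Section 2.3], $\partial^C\Psi(0)$ lies in the convex hull of the sets $A_i/g_i(0)$ and $B_j$ $(j\in I(\bar x))$, while $\partial^C\ell_k(0)\subset C_k$. Hence $0\in\mathcal L(\tau,\mu,\nu)$ with $(\tau,\mu)\ne0$. A positive multiple of this triple belongs to $\Lambda_0\cup\Lambda_1$. □

**Corollary 3.2.** *Let $\bar x$ be a local weak quasi-efficient solution with respect to $\alpha$. Let* (H1) *and* (H2) *hold with Hölder moduli, and let $\beta$ be the product of the exponents of all moduli composed in $\Omega$. If*
$$\rho(\delta)=o(\delta^{1/\beta-1})\qquad\text{and}\qquad\Delta_S(\delta)=o(\delta^{1/\beta})$$
*for every finite $S\subset T(D;\bar x)$, then* (9) *holds.*

**Proof.** We have $\Omega(t)=O(t^\beta)$ as $t\downarrow0$, so (H3) holds. □

**Remark 3.3.** Under the hypotheses of [16, Theorem 3.1], Remark 2.1 lets us take every modulus to be the identity. Then (H3) holds for every closed $D$, because $\rho(\delta)\to0$ and $\Delta_S(\delta)=o(\delta)$. The last assertion of Theorem 3.1, normalized by $\sum_i\tau_i+\sum_j\mu_j=1$, gives the conclusion of [16] without Clarke regularity of the $|\ell_k|$. As Step 5 shows, this bounded case is classical in substance. The new part is (9) for unbounded convexificators.

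**Remark 3.4.** The lower bound $1$ in $\Lambda_0$ matters because of the closure. It requires the residual to be small relative to the *smallest* nonzero multiplier concerned. Normalizing only the largest multiplier would let a vanishing multiplier act on unbounded subgradients, which is how singular terms arise.

## 4. Kuhn-Tucker necessary efficiency conditions

Consider the following qualification.

**(CQ)** For every $s\in\{-1,1\}^r$ there is $v_s\in T(D;\bar x)$ such that $\sigma(B_j;v_s)<0$ for $j\in I(\bar x)$ and $\sigma(s_kC_k;v_s)\le0$ for $k=1,\dots,r$.

The Mangasarian-Fromovitz condition of [16] is the case in which one vector serves for all $s$. Under (CQ), the inequalities contribute only one modulus, however many there are.

**Theorem 4.1.** *Let $\bar x$ be a local weak quasi-efficient solution with respect to $\alpha$. Assume* (H1)*, case* (a) *of* (H2)*, and* (CQ)*. Let $\omega_*$ be a common modulus of the active $h_j$, and let* (H3) *hold with $\Omega$ replaced by $\omega_0\circ\omega_*\circ\kappa\circ\varpi$. Then*
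$$0\in\operatorname{cl}\bigcup_{(\tau,\mu,\nu)\in\Lambda_1}\mathcal L(\tau,\mu,\nu).\tag{15}$$
*If $X$ is reflexive and $\alpha_i'>\alpha_i$ for all $i$, there is $(\tau,\mu,\nu)\in\Lambda_1$ such that*
$$0\in\sum_{i=1}^p\tau_i\big(\overline\partial f_i(\bar x)-\phi_i(\bar x)\overline\partial g_i(\bar x)+\alpha_i'g_i(\bar x)\mathbb B\big)+\sum_{j\in I(\bar x)}\mu_jB_j+\sum_{k=1}^r\nu_kC_k+N(D;\bar x).$$

**Proof.** If $I(\bar x)=\emptyset$, then $\Lambda_0=\emptyset$ and Theorem 3.1 gives (15). Otherwise put
$$h:=\max_{j\in I(\bar x)}h_j,\qquad B:=\operatorname{conv}\bigcup_{j\in I(\bar x)}B_j.$$
This pair satisfies (11) with modulus $\omega_*$. Steps 1–4 use only (11) and the convexity of the sets attached to the inequalities. They therefore give (9) for the single constraint $h\le0$ with the set $B$.

If $\mu\ge1$ and $s_k\nu_k\ge0$ for all $k$, then
$$\sigma\Big(\mu B+\sum_k\nu_kC_k+N(D;\bar x);\,v_s\Big)\le\max_{j\in I(\bar x)}\sigma(B_j;v_s)<0.$$
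There are finitely many $s$, so $0$ is not in the closure of the union over $\Lambda_0$. Each element of $\mathbb R_+B$ lies in some $\sum_j\mu_jB_j$ with $\mu_j\ge0$, and (15) follows.

The union in (15) consists of finitely many convex sets, one for each sign vector. If $X$ is reflexive, its weak\* and norm closures coincide. It then contains an element of norm at most $\min_i(\alpha_i'-\alpha_i)g_i(\bar x)$. Since $\sum_i\tau_i=1$, this element is absorbed by the enlarged balls. □

The next example shows that Theorems 3.1 and 4.1 use information that limiting and singular subdifferentials at $\bar x$ do not contain.

**Example 4.2.** Let $X=\mathbb R^4$ be Euclidean, with coordinates $x_0,\dots,x_3$ and unit vectors $\mathbf e_0,\dots,\mathbf e_3$. Take $p=1$, $g=1$, $\bar x=0$, $\alpha=1/2$, $b\in(0,1)$, and
$$f=x_0+|x_1|^b,\qquad h=x_1+|x_2|^b,\qquad\ell=x_2+|x_3|^b,\qquad D=\{x:x_3\ge x_0^2\}.$$
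Any function $x_l+\chi(|x_{l+1}|)$ has the constant convexificator $\mathbf e_l+\mathbb R\mathbf e_{l+1}$. Indeed, its derivative is $v_l$ in directions with $v_{l+1}=0$, and the defining inequalities are trivial in all other directions.

With these choices $\rho=0$ and $\Delta_S(\delta)\le\delta^2$. Changing $x_2$ alone shows that (2) holds with $\kappa(t)=t$, and (CQ) holds with $v_s=-\mathbf e_1$. Every element of the union in (15) has zeroth coordinate at least $1/2$. For $2b^3>1$, Theorem 4.1 therefore shows that $0$ is not a local weak quasi-efficient solution with respect to $\alpha$.

For $2b^3\le1$, feasible points near $0$ satisfy $|x_1|^b\ge|x_0|^{2b^3}\ge|x_0|$, so $0$ is a local minimizer. Yet the convexificators, the set $D$, and the limiting and singular subdifferentials of $f,h,\pm\ell$ at $0$ do not depend on $b$. No necessary condition that uses only these objects and is valid for all continuous data can reject the origin.

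## 5. Sharpness of the conditions

We now show that the full composition in (H3) is needed, for any number of constraints.

**Theorem 5.1.** *Fix one case of* (H2)*, numbers $m,r\ge0$ with $r\ge1$ in case* (a)*, and the corresponding moduli. Let $\Omega'$ be obtained from $\Omega$ by replacing the bracket with one of its compositions. Let $\gamma:\mathbb R_+\to\mathbb R_+$ be convex, with $\gamma(0)=0$, $\gamma(\delta)=o(\delta)$ and*
$$\liminf_{\delta\downarrow0}\Omega'(\gamma(\delta))/\delta>0.$$
*Then there is a finite-dimensional problem* (MFP) *with $p=1$ and a local minimizer $\bar x$ such that:*

(i) *there are $m$ active inequalities and $r$ equalities, and* (H1)*,* (H2) *hold with the given moduli;*

(ii) *$\rho=0$ and $\Delta_S\le\gamma$ for every finite $S\subset T(D;\bar x)$;*

(iii) (9) *fails for every $\alpha\in[0,1)$.*

**Proof.** Write $\Omega'=\omega_0\circ\chi_1\circ\dots\circ\chi_n$. Here $n=m+r$ in case (b), while $n=m+1$ and $\chi_n=\kappa\circ\varpi$ in case (a). Choose $a>0$ with $\Omega'(\gamma(\delta))\ge a\delta$ for small $\delta$.

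In Euclidean $\mathbb R^{n+2}$, with coordinates $x_0,\dots,x_{n+1}$, take $\bar x=0$, $g=1$ and
$$f(x):=x_0+\frac{\omega_0(|x_1|)}{a},\qquad\psi_l(x):=x_l+\chi_l(|x_{l+1}|),\qquad D:=\{x:x_{n+1}\ge\gamma(|x_0|)\}.$$
Use the constant convexificators described in Example 4.2.

In case (b), the $l$-th constraint is $\psi_l\le0$ or $\psi_l=0$, according as $\chi_l$ belongs to an inequality or an equality. In case (a), impose $\psi_l\le0$ for $l\le m$, and let every equality constraint be
$$\ell_k(x):=\kappa^{-1}(|x_n|)-\varpi(|x_{n+1}|),$$
with the constant convexificator $\mathbb R\mathbf e_n+\mathbb R\mathbf e_{n+1}$. The function $\kappa^{-1}$ is $1$-Lipschitz, because $\kappa$ is concave and dominates the identity on $\mathbb R_+$. So $\ell_k$ has modulus $\varpi$. Changing $|x_n|$ to $\kappa(\varpi(|x_{n+1}|))$ moves a point of $D$ into $Q$, by a distance of at most $\kappa(|\ell_k(x)|)$. Thus (2) holds.

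The set $D$ is closed and convex, with $T(D;0)=\{v:v_{n+1}\ge0\}$ and $N(D;0)=-\mathbb R_+\mathbf e_{n+1}$. If $w\in T(D;0)$ and $\|w\|\le\delta$, then $w+\gamma(\delta)\mathbf e_{n+1}\in D$. This proves (i) and (ii).

Every feasible point satisfies $|x_l|\ge\chi_l(|x_{l+1}|)$ for $1\le l\le n$. Near $0$ we therefore have
$$\omega_0(|x_1|)\ge\Omega'(\gamma(|x_0|))\ge a|x_0|,$$
so $0$ is a local minimizer.

For multipliers in $\Lambda_1$, every element of $\mathcal L$ has zeroth coordinate at least $1-\alpha$. For multipliers in $\Lambda_0$, let $l$ be the first constraint with a nonzero multiplier; in case (a), $l\le m$. The $l$-th coordinate of every element of $\mathcal L$ equals that multiplier, whose absolute value is at least $1$. This proves (iii). □

**Remark 5.2.** If the moduli in the bracket are all Hölder, or all equal, then $\Omega'$ and $\Omega$ agree near $0$ up to constant factors. For convex $\gamma\ge0$ with $\gamma(0)=0$ and $\gamma(\delta)=o(\delta)$, Theorems 3.1 and 5.1 then give an equivalence: (9) is necessary for all problems with these moduli and $\delta\rho(\delta)+\Delta_S(\delta)\le\gamma(\delta)$ if and only if
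$$\liminf_{\delta\downarrow0}\Omega(\gamma(\delta))/\delta=0.$$
The choice $\gamma(\delta)=\delta^{1/\beta}$ shows that Corollary 3.2 fails with $O$ in place of $o$ when $\beta<1$.

Finally, the union in (9) cannot be moved outside the closure.

**Example 5.3.** Let $X=D=\mathbb R^2$ be Euclidean. Take $f=x_1+\sqrt[3]{x_2}$, $g=1$, $\ell=x_2$, $\alpha=1$ and no inequalities. The origin is a weak quasi-efficient solution, and case (a) holds with $\kappa(t)=t$.

Use gradients as convexificators wherever they exist. On the line $x_2=0$, use for $f$ the closed convex set
$$G:=\{\xi:\xi_1\ge1+e^{-\xi_2}\}.$$
There the derivative of $f$ is $+\infty$, $v_1$ or $-\infty$ according as $v_2$ is positive, zero or negative, so $G$ is a convexificator. We have $\rho(\delta)\le\exp(-\delta^{-2/3}/3)$, $\Delta_S=0$ and $\Omega(t)=O(t^{1/3})$. Hence (H3) holds.

Here $\Lambda_0=\emptyset$. For every $\nu$, the set $G+\mathbb B+(0,\nu)$ is closed and lies in $\{\xi:\xi_1>0\}$. So no single multiplier satisfies $0\in\operatorname{cl}\mathcal L$.

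## 6. Conclusions

Under (H1)–(H3), the Fritz John theorem of [16] extends, in the form (9), to problems in which the objectives and all constraints have unbounded convexificators. The admissible defect is governed by a composition of moduli, and this is exact for Hölder moduli. Under regularity and (CQ), the composition no longer grows with the number of constraints. In reflexive spaces one then obtains exact Kuhn-Tucker multipliers after an arbitrarily small increase of $\alpha$.

Our conditions use convex hulls, so for Lipschitz data they do not supersede rules with limiting subdifferentials. We have not determined the best rate in a fixed low dimension, or for moduli whose compositions in different orders are incomparable.
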